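# Separation thresholds for structural pursuit: the role of treewidth

Claude

*Autonomous unpublished manuscript*

**Summary**

Zhu, Shen and Pan recover the zeros and clusters of $L$ Gaussian precision matrices, linked by a prior graph, under the degree-of-separation condition $nC_{\min}\gtrsim\log d+\log S^*$. Here $d$ counts off-diagonal parameters and $S^*$ counts competing clusterings. This article determines how far the condition can be weakened in terms of treewidth. Suppose that the matrices have eigenvalues bounded above and below and at most $s$ nonzero off-diagonals per row, and that each sample has size $n\gtrsim s\log d+w\log(eL/w)$. In the worst case over prior graphs of treewidth at most $w$, separation of order $\log d+w\log(eL/w)$ is then both necessary and sufficient, whatever the number of clusters. For large enough samples, separation of order $\log d$ suffices over a minor-closed class of prior graphs if and only if its treewidth is bounded. Over unrestricted prior graphs, $\log S^*$ cannot be replaced by any smaller power of itself. On one family of treewidth two, constrained maximum likelihood with oracle tuning fails at separation of order $L$, although order $\log L$ suffices. The procedure attaining the upper bound is not computationally efficient.

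Key Words: Degree of separation, minimax lower bound, multiple precision matrices, multiterminal cut, treewidth.

## 1 Introduction

When several Gaussian graphical models are estimated together, a prior graph can specify which entries of the precision matrices are expected to agree. Zhu, Shen and Pan [19] allow this graph to be arbitrary and seek both the zeros and the clusters of equal entries. Their theory rests on the condition

$$nC_{\min}(\theta^0)\ge c_1(\log d+\log S^*),\tag{1}$$

where $C_{\min}$ measures the distance from the truth to the nearest wrong structure that is no more complex. The term $\log S^*$ can grow in proportion to the number of edges joining unequal entries. We ask how much of it is needed.

For feature selection alone, logarithmic separation is known to be necessary [14]. Grouping over a graph was developed for regression in [18], and convex fusion methods for precision matrices include [5, 16]. Lower bounds for several graphical models address a common support [9] or the detection of a change [8]. Minimax estimation rates are available for piecewise-constant signals on graphs [6] and for multitask regression with pairwise fusion [11]. The closest work on partitions is [17], which gives nearly matching bounds for approximately locating two clusters on a general graph. Its lower bounds do not require the truth to be separated from other partitions of the same complexity. To our knowledge, no published result decides whether the second term in (1) is necessary.

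The obstacle is that a large $C_{\min}$ excludes the usual hard instances, in which one node changes its cluster. A lower bound needs many configurations, each of which minimizes the number of unequal neighbors over a ball whose radius is comparable to the diameter of the whole family. An upper bound must cope with the unknown values of arbitrarily many clusters.

We show that the worst-case threshold over prior graphs of treewidth at most $w$ has order

$$\log d+w\log(eL/w),$$

for well-conditioned, row-sparse matrices under the sample-size condition in the Summary. The upper bound compares two candidates only on a region cut off by $w+1$ nodes. The lower bound realizes an error-correcting code as the set of minimum multiterminal cuts of a graph. A planar version of the construction yields a dichotomy for minor-closed classes. A further example shows that the estimator of [19] does not attain the threshold.

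Several ideas are borrowed. Estimation through pairwise tests goes back to [2, 10], and nodewise regression to [12]. The principle that small separators limit codes defined by local constraints appears in [1, 3]; Lemma 3 is an analogue for real-valued local minimizers of a cut. Encoding constraints in multiterminal cuts is due to [4], and the codes we encode are those of [7].

Section 2 describes the model and the procedure. Section 3 states the bounds and the example, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Proposed method

### 2.1 The model and the degree of separation

We observe $L\ge2$ independent samples, each of size $n$, from $\mathcal N(\mu_l,\Omega_l^{-1})$ in dimension $p\ge2$. Write $\theta=(\Omega_1,\dots,\Omega_L)$ and $\beta=(\omega_{jkl})_{j<k}\in\mathbb R^d$, where $d=Lp(p-1)/2$. The prior graph $\mathcal U$ is a disjoint union of simple graphs $\mathcal U_{jk}$ on $\{1,\dots,L\}$, one for each $j<k$.

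An edge is *broken* if its ends carry different values. Let $C(\beta)$ be the number of broken edges and $A(\beta)$ the support. The structure $\mathcal G(\beta)$ consists of the support and its partition into level sets. For the truth $\theta^0$, put $A^0=A(\beta^0)$, $d_0=|A^0|$, $c_0=C(\beta^0)$ and $\mathcal G^0=\mathcal G(\beta^0)$. Following [19], define

$$\mathcal S=\{\theta:|A(\beta)|\le d_0,\ C(\beta)\le c_0,\ \mathcal G(\beta)\ne\mathcal G^0\},\qquad C_{\min}(\theta^0)=\inf_{\theta\in\mathcal S}\frac{-\log(1-h^2(\theta,\theta^0))}{\max(|A^0\setminus A(\beta)|,1)}.$$

As in the proof of Corollary 2 of [19], $h$ is the Hellinger distance between the joint laws of one centered observation from each population. Let $S_i^*$ be the largest number of structures in $\mathcal S$ that share a support missing $i$ elements of $A^0$. Then $\log S^*=\max_i\log S_i^*/\max(i,1)$.

Let $\Theta(M,s)$ contain those $\theta$ for which every $\Omega_l$ has eigenvalues in $[1/M,M]$ and at most $s$ nonzero off-diagonals per row. Throughout, $M\ge2$, $s\ge1$, and $w$ is an integer with $1\le w<L$.

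**Definition 1 (Separation threshold).** $T(\mathcal U)$ is the infimum of those $t$ for which some estimator satisfies $\mathbb P(\hat{\mathcal G}\ne\mathcal G^0)\le1/4$ at every $\theta^0\in\Theta(M,s)$ with $nC_{\min}(\theta^0)\ge t$.

### 2.2 Rigid vectors and localized comparisons

Let $G$ be a graph on a set $V$ of at most $L$ nodes. For $x\in\mathbb R^V$, let $\Pi(x)$ be its partition into level sets, called *blocks*, and write $x(I)$ for its value on a block $I$. Norms are Euclidean, and $x_W$ is $x$ with the coordinates outside $W$ set to zero.

**Definition 2 (Rigidity).** A vector $x$ is $\rho$-*rigid* if $\|z-x\|<\rho$ and $C(z)\le C(x)$ together imply $\Pi(z)=\Pi(x)$.

A tree decomposition of $G$ assigns a bag $B_t\subseteq V$ to each node $t$ of a tree. Every edge must lie in a bag, and the bags containing a given element of $V$ must form a nonempty subtree. The treewidth is at most $w$ if all bags can have size at most $w+1$. In that case we fix a rooted decomposition with at most $2L$ nodes, each with at most two children. Let $V_t$ be the union of the bags at and below $t$. Then

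$$\text{no edge joins }V_t\setminus B_t\text{ to }V\setminus V_t.\tag{2}$$

Suppose that $\rho>0$ and two data vectors $y^{(1)},y^{(2)}\in\mathbb R^V$ are given. For each partition $\pi$ of $V$, average $y^{(1)}$ over the blocks of $\pi$. The resulting vector is a *candidate* if it has partition $\pi$ and is $\rho$-rigid.

Put $\kappa(I)=\rho/\sqrt{|I|}$. For candidates $a\ne b$, call a block $I$ of $a$ and a block $J$ of $b$ *partners* if

$$|a(I)-b(J)|\le\tfrac14\min\{\kappa(I),\kappa(J)\}.$$

Set $\delta_l=0$ if the two blocks containing $l$ are partners, and $\delta_l=b_l-a_l$ otherwise. Lemma 2 shows that $\|\delta\|>\rho/20$. Hence there is a node $t$ with $\|\delta_{V_t}\|\ge\rho/20$ none of whose children has this property. Take the first such node in a fixed order, and put

$$u(a,b)=\begin{cases}\delta_{B_t},&\text{if }\|\delta_{B_t}\|\ge\rho/20,\\ \delta_{V_t},&\text{otherwise.}\end{cases}\tag{3}$$

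We say that $a$ *beats* $b$ if $\langle y^{(2)}-(a+b)/2,\,u(a,b)\rangle<0$. Since $u(b,a)=-u(a,b)$, at most one candidate beats all the others.

**Algorithm 1.** Split each sample into three parts of size $\lfloor n/3\rfloor$ and center each part. Put $\nu=\lfloor n/3\rfloor-1$.

**Step 1. (Sparseness)** For each $(j,l)$, use the first part to regress variable $j$ on sets $N$ of at most $s$ other variables. Let $\hat N_{jl}$ minimize $\mathrm{RSS}(N)+\lambda|N|$, where RSS is the residual sum of squares.

**Step 2. (Entries)** On each remaining part, regress variable $j$ on $\hat N_{jl}$, obtaining coefficients $\hat\gamma_k$. For $k\in\hat N_{jl}$, put $y_{jkl}=-(\nu-|\hat N_{jl}|-2)\hat\gamma_k/\mathrm{RSS}$. This gives $y^{(1)}$ and $y^{(2)}$.

**Step 3. (Clustering)** For each $j<k$, run the comparisons on the subgraph of $\mathcal U_{jk}$ induced by $\{l:k\in\hat N_{jl}\}$. Report as nonzero clusters the blocks of the candidate that beats all others. If there is none, report any partition.

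## 3 Theory

### 3.1 A sufficient condition free of $S^*$

**Theorem 1 (Upper bound).** *Let $\mathcal U$ have treewidth at most $w$, let $0<\alpha\le1/4$, and put $\Lambda=\log(d/\alpha)+w\log(eL/w)$. There are constants $K_1,K_2,K_3$, depending only on $M$, with the following property. If $n\ge K_3\{s\log(d/\alpha)+\Lambda\}$, then Algorithm 1 with $\lambda=K_1\log(d/\alpha)$ and $\rho^2=K_2\Lambda/n$ satisfies*

$$\mathbb P(\hat{\mathcal G}\ne\mathcal G^0)\le\alpha$$

*for every $\theta^0\in\Theta(M,s)$ with $nC_{\min}(\theta^0)\ge K_3\Lambda$.*

The procedure does not use $d_0$ or $c_0$. When $\hat{\mathcal G}=\mathcal G^0$, refitting by maximum likelihood gives the oracle estimator of [19].

### 3.2 Lower bounds

In this subsection and the next, $c>0$ is an absolute constant.

**Theorem 2 (Matching lower bound).** *Let $n\ge\log d+w\log(eL/w)$. Every prior graph has $T(\mathcal U)\ge c\log d$. Moreover, there is a graph $G$ on $L$ nodes, of treewidth at most $w$, such that*

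$$T(\mathcal U)\ge c\{\log d+w\log(eL/w)\}\qquad\text{whenever }\mathcal U_{12}=G.$$

**Theorem 3 (Planar graphs).** *Let $n\ge\log d+L^{1/10}$. There is a planar graph $G$ on $L$ nodes such that $T(\mathcal U)\ge cL^{1/10}$ whenever $\mathcal U_{12}=G$.*

In both constructions every nonzero cluster is connected, so the prior graph is consistent in the sense of [19]. Theorems 1 and 2 give the main conclusion. If $n\ge K\{s\log d+w\log(eL/w)\}$ for a suitable $K=K(M)$, then

$$\max_{\mathcal U:\ \mathrm{treewidth}\,\le\,w}T(\mathcal U)\asymp\log d+w\log(eL/w),\tag{4}$$

with constants depending only on $M$.

**Corollary 1 (Dichotomy).** *Let $\mathcal F$ be a minor-closed class of graphs, and let $n\ge K(M)(s\log d+L)$. If $\mathcal F$ has bounded treewidth, then $T(\mathcal U)\asymp\log d$ whenever all $\mathcal U_{jk}\in\mathcal F$, with constants depending on $M$ and $\mathcal F$. Otherwise, for every $L$ and $p$, some such prior graph has $T(\mathcal U)\ge cL^{1/10}$.*

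**Corollary 2 (Unrestricted graphs).** *Fix $0<\epsilon<1$ and $K>0$. Let $p=2$, let $L$ be sufficiently large, and let $n\ge2L$. There is a prior graph on which every estimator, even one given $(d_0,c_0)$, errs with probability above $1/4$ at some $\theta^0\in\Theta(2,1)$ satisfying*

$$nC_{\min}(\theta^0)\ge K\{\log d+(\log S^*)^{1-\epsilon}\}.$$

### 3.3 An illustrative example

The estimator (13) of [19], with oracle tuning, maximizes the likelihood subject to $|A(\beta)|\le d_0$ and $C(\beta)\le c_0$. A sharper analysis of that estimator cannot give Theorem 1.

**Theorem 4 (Constrained likelihood).** *Let $p=2$. For every sufficiently large $L$, there is a prior graph of treewidth two with the following property. For all sufficiently large $n$, some $\theta^0\in\Theta(2,1)$ has $nC_{\min}(\theta^0)\ge cL$, and yet, with probability at least $1/2$, no maximizer of the constrained likelihood has structure $\mathcal G^0$.*

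On this graph Algorithm 1 needs only $nC_{\min}\gtrsim\log L$. The truth has two clusters joined by order $L$ edges. The likelihood gains by merging them and spending the freed edges on fitting noise.

## 4 Discussion

For the parameter class studied here, the term $\log S^*$ in (1) can be dropped when treewidth is bounded, while its exponent cannot be lowered over all graphs.

Formula (4) is a worst-case statement, and individual graphs can be easier. On a complete graph, moving one node to a block at least as large reduces the number of broken edges. The values of a $\rho$-rigid vector are therefore $\rho$ apart, and entrywise comparisons succeed at separation of order $\log d$.

We do not determine the threshold of every individual graph, and we do not claim that the exponent $1/10$ is sharp. Step 3 enumerates partitions. Whether (4) can be attained in polynomial time is left open.

## 5 Appendix

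Unnumbered constants $c,K>0$ may change between occurrences. They depend at most on $M$ in the proof of Theorem 1, and are absolute in the lemmas and in the proofs of Theorems 2–4.

For positive definite $\Omega,\Omega'$, let $\Delta=\Omega'-\Omega$ and let $\lambda_i$ be the eigenvalues of $\Omega^{-1}\Omega'$. The negative log Hellinger affinity of the two centered Gaussian laws is

$$\mathcal B(\Omega,\Omega')=\frac14\sum_i\log\Big(1+\frac{(\lambda_i-1)^2}{4\lambda_i}\Big),$$

and $-\log(1-h^2)$ is the sum of these terms over the $L$ populations. The symmetrized Kullback–Leibler divergence is half of $\sum_i(\lambda_i-1)^2/\lambda_i=\mathrm{tr}(\Omega^{-1}\Delta\Omega'^{-1}\Delta)$. Hence

$$\max\{16\mathcal B,\ 2\,\mathrm{KL}\}\le\frac{\|\Delta\|_F^2}{\lambda_{\min}(\Omega)\lambda_{\min}(\Omega')}.\tag{5}$$

Each logarithm in $\mathcal B$ is at least $\min\{1,(\lambda_i-1)^2\}/9$, and $\max_i|\lambda_i-1|\ge|\Delta_{jk}|/\lambda_{\max}(\Omega)$. Therefore

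$$\mathcal B(\Omega,\Omega')\ge\min(1,\Delta_{jk}^2)/81\qquad\text{if }\lambda_{\max}(\Omega)\le3/2.\tag{6}$$

Four lemmas prepare for Theorem 1.

**Lemma 1.** *Let $x$ be $r$-rigid.*

*(i) Every block of $x$ is connected.*

*(ii) Distinct blocks satisfy $|x(I)-x(I')|\ge r(|I|^{-1}+|I'|^{-1})^{1/2}$.*

*(iii) If $x'$ is obtained by shifting each block $I$ by at most $r/(4\sqrt{|I|})$, then $\Pi(x')=\Pi(x)$ and $x'$ is $r/2$-rigid.*

*(iv) An $r$-rigid vector with a different partition is at distance at least $r$ from $x$.*

**Proof:** Slightly shifting one component of a disconnected block changes the partition and breaks no new edge. This proves (i). Merging two blocks at their weighted mean also breaks no new edge, and the length of this move gives (ii).

For (iii), part (ii) shows that each gap between values changes by at most half its length. There is thus an increasing, piecewise linear, 2-Lipschitz bijection $\psi$ of $\mathbb R$ with $\psi(x'_l)=x_l$ for all $l$. Applied coordinatewise, $\psi$ preserves partitions and maps the open ball of radius $r/2$ about $x'$ into the open ball of radius $r$ about $x$. This proves (iii).

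For (iv), apply the definition of rigidity to whichever vector has at least as many broken edges as the other. □

**Lemma 2.** *Let $a\ne b$ be candidates. Each block has at most one partner. Form $f$ from $b$ by giving each block that has a partner the value of that partner. Then $\Pi(f)=\Pi(b)$, $f$ is $\rho/2$-rigid, and $|f_l-a_l|\le\frac43|\delta_l|$ for all $l$. In particular, $\|\delta\|\ge3\rho/8$.*

**Proof:** Uniqueness of partners follows from Lemma 1(ii), and the first two claims about $f$ follow from Lemma 1(iii).

Let $l\in I\cap J$, where $I$ is a block of $a$ and $J$ a block of $b$. If $J$ has partner $I$ or has no partner, then $f_l-a_l=\delta_l$. If it has partner $I'\ne I$, then

$$|b_l-f_l|\le\kappa(I')/4\le|a(I')-a(I)|/4=|f_l-a_l|/4,$$

so $|\delta_l|\ge\frac34|f_l-a_l|$. Finally, distinct candidates have distinct partitions, so Lemma 1(iv) gives $\|f-a\|\ge\rho/2$. □

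**Lemma 3.** *Let $f,f'$ be $r$-rigid, with $\|(f-f')_{V_t}\|\le r/2$ and $|f_l-f'_l|\le r/(4\sqrt L)$ for $l\in B_t$. Then they induce the same partition of $V_t$.*

**Proof:** Distinct values of either vector are at least $r/\sqrt L$ apart, so the two partitions agree on $B_t$. By symmetry, assume that $f'$ breaks no more edges inside $V_t$ than $f$ does.

Define $z=f$ outside $V_t$. On $V_t$, start from $f'$ and give each block that meets $B_t$ the value taken there by $f$. Perturb the other blocks slightly, if needed, to keep all block values on $V_t$ distinct. Then $z$ and $f'$ induce the same partition of $V_t$, and they differ there by at most $r/(4\sqrt L)$ in each coordinate. Hence $\|z-f\|\le3r/4$.

Since $z=f$ on $B_t$, (2) gives $C(z)\le C(f)$. Rigidity yields $\Pi(z)=\Pi(f)$, and the claim follows. □

**Lemma 4.** *Let $x$ be $2\rho$-rigid on a graph with at most $L$ nodes and treewidth at most $w$. Let $y^{(i)}=x+\xi^{(i)}$, $i=1,2$, be independent. Suppose that, for every fixed subspace $F$ with orthogonal projection $P_F$ and every $\tau\ge1$,*

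$$\mathbb P\big(\|P_F\xi^{(i)}\|^2>\sigma^2(\dim F+\tau)\big)\le e^{-\tau}.\tag{7}$$

*If $\tau\ge1$ and $\rho^2\ge K\sigma^2\{w\log(eL/w)+\tau\}$, then, with probability at least $1-2e^{-\tau}$, a candidate with partition $\Pi(x)$ beats all others.*

**Proof:** Let $a$ be the average of $y^{(1)}$ over the true blocks. There are at most $(eL/(w+1))^{w+1}$ unions of at most $w+1$ true blocks. By (7), with probability at least $1-e^{-\tau}$,

$$\|(a-x)_W\|\le\rho/200\quad\text{for every such union }W.\tag{8}$$

Condition on a value of $y^{(1)}$ satisfying (8). By Lemma 1(iii), $a$ is a candidate. For another candidate $b$, write $u=u(a,b)$. Every $u_l$ equals $0$ or $b_l-a_l$, so

$$\langle y^{(2)}-(a+b)/2,u\rangle=\langle x-a,u\rangle+\langle\xi^{(2)},u\rangle-\tfrac12\|u\|^2.\tag{9}$$

Always $\|u\|\ge\rho/20$. In the second case of (3), the choice of $t$ also gives

$$\|u\|^2<3(\rho/20)^2.\tag{10}$$

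*The first term of (9).* In the first case of (3), $u$ is supported on at most $w+1$ true blocks. By (8), $|\langle x-a,u\rangle|\le\|u\|^2/10$.

In the second case, let $l\in I\cap J$ have $u_l\ne0$, where $I$ and $J$ are blocks of $a$ and $b$. If $|u_l|\ge\kappa(I)/8$, then (8) gives $|x_l-a_l|\le\kappa(I)/200\le|u_l|/25$. Such coordinates contribute at most $\|u\|^2/25$.

Otherwise call $(I,J)$ exceptional. Then $|a(I)-b(J)|<\kappa(I)/8$, although $I$ and $J$ are not partners. This forces $\kappa(J)<\kappa(I)/2$, that is, $|J|>4|I|$. For every other block $I'$ of $a$, Lemma 1(ii) gives

$$|a(I')-b(J)|\ge\tfrac78\max\{\kappa(I),\kappa(I')\}.$$

Thus $J$ has no partner and belongs to only one exceptional pair. Moreover,

$$\|\delta_J\|^2\ge3|I|\,(7/8)^2\kappa(I)^2>\rho^2.$$

By (10), $J\not\subseteq V_t$. Since $J$ is connected and meets $V_t$, (2) shows that it meets $B_t$. There are therefore at most $w+1$ exceptional pairs, and by (8) they contribute at most $\|u\|^2/10$. In both cases,

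$$|\langle x-a,u\rangle|<\|u\|^2/4.\tag{11}$$

*The second term of (9).* We cover all vectors $u(a,b)$ by few subspaces of dimension at most $w+2$. The first case of (3) needs one coordinate subspace per bag.

In the second case, take $f$ from Lemma 2. By (10), $\|(f-a)_{V_t}\|\le\rho/8$. Tile $\mathbb R^{B_t}$ by cubes of side $\rho/(8\sqrt L)$. Define the *type* of $b$ to consist of the node $t$, the cube containing $(f_l)_{l\in B_t}$, and the set of $l\in B_t$ whose block in $b$ has a partner.

Put $q=|B_t|$. All cubes that occur lie in a ball of radius $\rho/4$, so by volume there are at most $(8\pi eL/q)^{q/2}$ of them, or one if $q=0$. The number of types is thus at most

$$2L\cdot2^{w+1}\big(8\pi eL/(w+1)\big)^{(w+1)/2}\le\exp\{Kw\log(eL/w)\}.$$

Let $b,b'$ have the same type. By Lemma 3 with $r=\rho/2$, they induce the same partition of $V_t$.

A part that avoids $B_t$ is a whole block of both candidates, by connectivity and (2). It has the same value in both, namely the average of $y^{(1)}$ over it. Hence it also has the same partner, if any.

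For a part meeting $B_t$, the type records whether the corresponding blocks have partners. If they do, the partners' values differ by at most $\rho/(8\sqrt L)$, so the partners coincide by Lemma 1(ii).

It follows that the set $D\subseteq V_t$ of nodes whose two blocks are not partners is the same for $b$ and $b'$. The difference $u(a,b')-u(a,b)=(b'-b)_D$ is a linear combination of the indicators of $J\cap D$, where $J$ ranges over the parts meeting $B_t$. Each type therefore lies in a subspace of dimension at most $w+2$.

These subspaces do not depend on $\xi^{(2)}$. By (7) and a union bound, with probability at least $1-e^{-\tau}$,

$$|\langle\xi^{(2)},u\rangle|\le(\rho/80)\|u\|\le\|u\|^2/4\quad\text{for all }b.$$

Together with (11), this makes (9) negative for every $b$. □

**Proof of Theorem 1:** We choose $K_1$, $K_2$ and $K_3$ in that order. Taking $K_3\ge16M^2K_2$ ensures that $\rho\le1/(4M)$ and $C_{\min}\ge M^2\rho^2$.

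*Consequences of separation.* By (5), changing one off-diagonal pair of $\Omega_l^0$ by $t$, with $|t|\le1/(2M)$, contributes at most $M^2t^2/4$ to $-\log(1-h^2)$.

Suppose that $0<|\omega^0_{jkl}|<2\rho$. Set to zero every $\omega^0_{jkl'}$ with that value. The result lies in $\mathcal S$, and its ratio in the definition of $C_{\min}$ is below $M^2\rho^2$, a contradiction. Hence all nonzero off-diagonals have magnitude at least $2\rho$.

Fix $j<k$, and let $x$ be the restriction of $(\omega^0_{jkl})_l$ to its support. A perturbation of $x$ of norm less than $2\rho$ preserves the support, and all edges leaving the support remain broken. The same bound therefore shows that $x$ is $2\rho$-rigid on the induced subgraph.

No nonzero value occurs in two different positions $(j,k)$. Otherwise, shifting it slightly in one position would give $C_{\min}=0$. It is thus enough to recover the support and each $\Pi(x)$.

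*Step 1.* Each centered part is equivalent to $\nu$ independent mean-zero observations. Fix $(j,l)$, let $N$ be the true neighborhood, and write the regression as $Y=X\gamma+\varepsilon$. The error is independent of $X$ and has variance at most $M$. Also $|\gamma_k|\ge2\rho/M$ for $k\in N$.

Put $\ell=\log(d/\alpha)$. For a competitor $N'\ne N$, let $i=|N\setminus N'|$ and $i'=|N'\setminus N|$. With $P_N$ denoting projection onto the columns in $N$,

$$\mathrm{RSS}(N')-\mathrm{RSS}(N)\ge\tfrac12\|X\gamma-P_{N'}X\gamma\|^2-\|(P_{N\cup N'}-P_{N'})\varepsilon\|^2-\|(P_{N\cup N'}-P_N)\varepsilon\|^2.$$

The last two projections have ranks $i$ and $i'$, and at most $p^{i+i'}$ competitors have a given $i+i'$. Chi-square tails and the standard Gaussian bound on sparse eigenvalues give the following, simultaneously for all $j,l,N'$, with probability at least $1-\alpha/4$. The last two squared norms are each at most $K_0(i+i')\ell$, where $K_0=K_0(M)$, and $\|Xv\|^2\ge cn\|v\|^2$ for every $2s$-sparse $v$.

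With $K_1=3K_0$, the penalized criterion at $N'$ exceeds that at $N$ by at least

$$i(cn\rho^2-5K_0\ell)+i'K_0\ell.$$

This is positive for large $K_2$. We may therefore analyze Steps 2 and 3 with the true neighborhoods, at an additional error probability of $\alpha/4$.

*Step 2.* Put $m=\nu-|N|$, so that $m\asymp n$. Gaussian regression theory gives

$$y_{jkl}=\frac{m-2}{U}\Big(\omega^0_{jkl}+Z\sqrt{\frac{\omega^0_{jjl}}{vU'}}\Big).$$

Here $Z\sim\mathcal N(0,1)$, $U\sim\chi^2_m$ and $U'\sim\chi^2_{m+1}$ are independent, and $v\in[1/M,M]$ is the conditional variance of variable $k$ given $N\setminus\{k\}$.

Replace $U,U'$ by $\max(U,m/2)$ and $\max(U',m/2)$. Since $\mathbb P(U<m/2)\le e^{-m/16}$, with probability at least $1-\alpha/4$ this changes none of the estimates.

The factor $(m-2)/\max(U,m/2)$ is at most 2, and is a $6/\sqrt m$-Lipschitz function of the Gaussian vector underlying $U$. Because $\mathbb E\{(m-2)/U\}=1$, the Cauchy–Schwarz inequality puts its mean within $2e^{-m/32}$ of 1. The term containing $Z$ is $Z$ times an independent factor bounded by $K/\sqrt n$.

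For fixed $(j,k)$, the modified errors are thus independent over $l$ and over the two parts. Each is a centered sub-Gaussian variable with variance proxy $K/n$, plus a bias of at most $Ke^{-cn}$. The bias vector has norm at most $K\sqrt L\,e^{-cn}\le n^{-1/2}$. A net argument on the unit sphere of $F$ now gives (7) with $\sigma^2=K/n$.

*Step 3.* Apply Lemma 4 with $\tau=\log(8d/\alpha)$, and sum over the at most $d$ pairs $(j,k)$. The total error probability is less than $\alpha$. □

For the lower bounds, define an $(N,D)$-*code* on a graph with $L$ nodes to be a set of $N\ge2$ vectors in $[0,4]^L$ that are 1-rigid, have distinct partitions, break equally many edges, and lie within distance $D$ of one another. Lemma 1(iv) implies $D\ge1$.

**Lemma 5.** *Every prior graph has $T(\mathcal U)\ge c\min(n,\log d)$. If $\mathcal U_{12}$ carries an $(N,D)$-code, then $T(\mathcal U)\ge cD^{-2}\min(n,\log N)$, even for estimators given $(d_0,c_0)$.*

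**Proof:** Suppose that $N\ge2$ hypotheses have pairwise divergences at most $(\log N)/20$. Then every test has maximal error above $1/4$, by Fano's inequality for $N\ge4$ and Pinsker's inequality for $N=2,3$.

Take unit diagonals, and let $\omega^0_{121},\dots,\omega^0_{12L}$ be the only nonzero coordinates of $\beta^0$. For $\epsilon\le1/4$, we claim that

$$(\omega^0_{12l})_l\in[1/4,1/2]^L\text{ is }\epsilon\text{-rigid}\quad\Longrightarrow\quad C_{\min}(\theta^0)\ge\epsilon^2/81.\tag{12}$$

If $\theta\in\mathcal S$ misses some true nonzeros, then by (6) each contributes at least $1/(16\cdot81)$. If it misses none, its support is $A^0$. Its off-diagonal vector is then at distance at least $\epsilon$ from the truth, and (6) again gives (12).

For each codeword $x$, set $\omega^0_{12l}=1/4+\epsilon x_l$, where $\epsilon^2=\min(n,\log N)/(256D^2n)$. These parameters belong to $\Theta(2,1)$, share $(d_0,c_0)$, and satisfy (12). By (5), the pairwise divergences of the data are at most $4n\epsilon^2D^2\le(\log N)/64$. This proves the second claim.

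For the first, use the $d$ parameters with unit diagonals and a single nonzero coordinate $\epsilon$, where $\epsilon^2=\min(n,\log d)/(256n)$. Every member of $\mathcal S$ misses that coordinate, so $C_{\min}\ge\epsilon^2/81$. The divergences are at most $8n\epsilon^2\le(\log d)/32$. □

We first build codes on *weighted graphs*. These have positive integer edge weights and integer node masses $m_v\ge9\deg v>0$, where $\deg v$ is the weighted degree. On such a graph, $C(x)$ is the total broken weight and $\|x\|^2=\sum_vm_vx_v^2$.

**Lemma 6.** *For every weighted graph $H$, there is a simple graph $G$ whose nodes are divided into cells of sizes $m_v$, with the following properties. Copying $x_v$ to its cell preserves distances and $C(x)$, and turns $r$-rigid vectors into $r/2$-rigid vectors. The treewidth of $G$ is at most $\max\{\mathrm{treewidth}(H),2\}$, and $G$ is planar if $H$ is.*

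**Proof:** Replace an edge $vv'$ of weight $q$ by $q$ parallel links. Each link consists of a 4-cycle through $v$, a 4-cycle through $v'$, and a middle edge joining the nodes opposite $v$ and $v'$. The cell of $v$ consists of $v$, its 4-cycles, and $m_v-1-3\deg v$ leaves attached to $v$. Links are two-terminal series-parallel graphs, which gives the claims about treewidth and planarity. Distances and broken weight are preserved by construction.

Let $\tilde x$ be the copy of an $r$-rigid vector $x$. Suppose that $\|z-\tilde x\|<r/2$ and $C(z)\le C(\tilde x)$. We make $z$ constant on each cell where it is not, one cell at a time.

If more than $\deg v$ leaves differ from $z_v$, use the value in the cell nearest to $x_v$. This repairs more than $\deg v$ edges, breaks at most $\deg v$ middle edges, and does not increase the distance to $\tilde x$.

Otherwise use $z_v$. A nonconstant 4-cycle has at least two broken edges and meets only one middle edge, so $C$ again decreases strictly. At least $m_v-4\deg v\ge m_v/2$ nodes already had the value $z_v$, so the squared distance on the cell at most doubles.

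The result is the copy of a vector $\bar z$ with $\|\bar z-x\|<r$ and $C(\bar z)\le C(z)\le C(x)$. Rigidity gives $\Pi(\bar z)=\Pi(x)$, and hence $C(\bar z)=C(x)$. So no cell was changed, and $\Pi(z)=\Pi(\tilde x)$. □

A *constraint system* consists of a graph $H$ on $k$ variables, with degrees between 1 and 6, and a relation $R_{vv'}\subseteq\{1,\dots,Q\}^2$ on each edge. Here $Q\ge2$ and each edge has a fixed orientation. A solution is an assignment $\phi\in\{1,\dots,Q\}^k$ satisfying every relation.

**Lemma 7.** *Suppose that a constraint system has $N\ge2$ solutions, any two of which differ in at least $\gamma k$ variables. There is an absolute constant $K_4\ge1$ such that an $(N,40/\sqrt\gamma)$-code exists on:*

*(a) some graph with $L$ nodes and treewidth at most $k+Q+4$, if $L\ge K_4kQ^7$;*

*(b) some graph with $L$ nodes and treewidth at most $\max\{\mathrm{treewidth}(H),2\}$, planar if $H$ is, if $L\ge K_4k^5Q^{16}$.*

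**Proof:** We construct a weighted graph in which some nodes are designated as *terminals*.

*The graph.* Each variable $v$ has a *hub*, also written $v$. The hub is joined to label terminals $t_{v1},\dots,t_{vQ}$ by edges of weight $61Q^2$.

For each edge $vv'$ of $H$ and each $(i,j)\in\{1,\dots,Q\}^2$, add sensors $g,g'$, relays $u,u'$, rest terminals $r,r'$, and a neutral terminal $o$. Join them as follows.

| Edges | $vg,\ v'g'$ | $gr,\ g'r'$ | $gu,\ g'u'$ | $ur,\ u'r'$ | $uo,\ u'o$ |
|---|---|---|---|---|---|
| Weight | 10 | 5 | 4 | 4 | 6 |

Add an edge $uu'$ of weight 1 exactly when $(i,j)\in R_{vv'}$. We call $g$ a sensor for $(v,i)$ and $g'$ a sensor for $(v',j)$.

This is the graph for (b). Each added piece is series-parallel between $v$ and $v'$, and the label terminals are pendant. The treewidth and planarity claims follow.

For (a), identify all $t_{vi}$ with the same $i$ as one terminal $t_i$. Likewise, merge all copies of $r$, of $r'$ and of $o$ into three terminals. Join every sensor for $(v,i)$ to $t_i$ with weight 10, and raise the weight to its rest terminal to 15. Deleting the $k$ hubs and $Q+3$ terminals leaves paths, so the treewidth is at most $k+Q+4$.

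*The minimum cuts.* Call a partition *admissible* if it puts the terminals in distinct blocks. In (b), require also that no sensor for $(v,i)$ share a block with a terminal $t_{vi'}$, $i'\ne i$. Consider an admissible partition of least broken weight. We determine it by single-node moves that preserve admissibility.

Each hub $v$ lies with one of its label terminals, because its other edges weigh at most $60Q^2$ in total. Let $\phi_v$ be that label. Call a sensor for $(v,i)$ *active* if $\phi_v=i$.

An active sensor lies with its hub. There it retains weight at least 20 in (a) and 10 in (b), against at most 19 and 9 elsewhere. An inactive sensor lies with its rest terminal. There it retains at least 15 in (a) and 5 in (b), against at most 14 and 4 in any other admissible position.

The relay of an inactive sensor lies with the rest terminal, where it retains at least 8, against at most 7 elsewhere. The relay of an active sensor lies with the neutral terminal, where it retains at least 6, against at most 5 elsewhere.

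These rules define an admissible partition $\pi_\phi$ for every assignment $\phi$. The number of active sensors does not depend on $\phi$, and an edge $uu'$ is retained exactly when both its sensors are active. The broken weight of $\pi_\phi$ is therefore a constant minus the number of satisfied relations. Thus

$$\text{the minimum admissible partitions are exactly the }\pi_\phi\text{ with }\phi\text{ a solution.}\tag{13}$$

*Values and masses.* Let $k_0\ge\gamma k$ be the least number of variables in which two solutions differ. Put $m=1000Q^3$, $\rho^2=mQk_0$ and $\epsilon=1/(4Q\rho)$.

In (a), give $t_i,r,r',o$ the values $i/Q,0,2,4$, and put $\zeta=1/Q$.

In (b), give $t_{vi}$, and the rest terminal of every sensor for $(v,i)$, values in $[i/Q,i/Q+\epsilon]$. Give the neutral terminals values in $[3,3+\epsilon]$. There are at most $10kQ^2$ terminals, so their values can be chosen at least $\zeta=\epsilon/(10kQ^2)$ apart.

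Each terminal receives mass at least $\max\{16\rho^2/\zeta^2,\ 9\deg\}$. Sensors in (b) receive mass $16Q^2\rho^2=\epsilon^{-2}$. All other nodes receive mass $m$. Every mass is then at least nine times the weighted degree.

Since $\rho^2\le1000Q^4k$, the total mass required is $O(kQ^7)$ in (a) and $O(k^5Q^{16})$ in (b). Increase the mass of one terminal so that the total is $L$. For each solution $\phi$, let $x^\phi$ give every block of $\pi_\phi$ the value of its terminal.

*Rigidity.* Suppose that $\|z-x^\phi\|<\rho$. Each terminal moves by less than $\zeta/4$, so the terminals remain distinct. In (b), a sensor for $(v,i)$ moves by less than $1/(4Q)$, and it starts at least $3/(4Q)$ from each $t_{vi'}$ with $i'\ne i$. Hence $\Pi(z)$ is admissible.

If also $C(z)\le C(x^\phi)$, then (13) gives $\Pi(z)=\pi_{\phi'}$ for a solution $\phi'$. If $\phi'\ne\phi$, at least $Qk_0$ relays switch between a rest terminal and a neutral terminal, and each moves by more than 1. This gives $\|z-x^\phi\|^2>mQk_0=\rho^2$, a contradiction. So $x^\phi$ is $\rho$-rigid.

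*Diameter.* Two vectors $x^\phi$ and $x^{\phi'}$ differ in at most $k$ hubs, $12Qk$ sensors and $12Qk$ relays. Each contributes at most $16m$ to the squared distance. This includes the sensors in (b), which have mass $\epsilon^{-2}$ and move by at most $\epsilon$. The squared diameter is therefore at most $400mQk\le400\rho^2/\gamma$.

Apply Lemma 6 and multiply all vectors by $2/\rho\le1$. □

We use the following result of Gallager [7]. There are $\gamma_0>0$ and $b_0$ such that, for every multiple $b\ge b_0$ of 6, some binary $(b/2)\times b$ matrix has three ones per column, six ones per row, and a kernel of minimum Hamming distance at least $\gamma_0b$. This kernel has dimension at least $b/2$.

**Proof of Theorem 2:** The first claim is in Lemma 5. If $w$ is below an absolute constant, it also implies the second with $G$ a path, because $d\ge L$. Assume from now on that $w$ is large.

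Let $Q=32^q$ with $q\ge1$. Assign to each column of Gallager's matrix a variable in $\mathbb F_2^q$. Assign to each row a variable holding six elements of $\mathbb F_2^q$ that sum to zero. For each entry equal to one, require the column variable to equal the corresponding component of the row variable. Both alphabets embed in $\{1,\dots,Q\}$. This constraint system has $k=3b/2$ variables and at least $Q^{b/10}$ solutions, and we may take $\gamma=2\gamma_0/3$.

Choose the largest multiple $b$ of 6 with $k\le w/(32^{16}K_4)$. Then $b\ge\max(b_0,cw)$.

If $L\le w^{10}$, let $Q$ be the largest power of 32 not exceeding $32(L/w)^{1/10}$. Then $K_4kQ^7\le w(L/w)^{7/10}\le L$, and $k+Q+4\le k+32w^{9/10}+4\le w$. Apply Lemma 7(a).

If $L>w^{10}$, let $Q$ be the largest power of 32 not exceeding $32L^{1/32}$. Then $K_4k^5Q^{16}\le w^5L^{1/2}\le L$, and $\max(k,2)\le w$. Apply Lemma 7(b).

In both cases $\log Q\ge c\log(eL/w)$. We obtain an $(N,D)$-code with $D$ an absolute constant and $\log N\ge cw\log(eL/w)$. Lemma 5 finishes the proof. □

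**Proof of Theorem 3:** Let the first $b/2$ rows of a binary $b\times b$ matrix $(g_{ij})$ be linearly independent vectors in Gallager's kernel, and let the other rows be zero. On the $b\times b$ grid, place a variable $(\alpha_{ij},\sigma_{ij})\in\mathbb F_2^2$ at each node.

The horizontal relations force $\alpha_{ij}$ to be constant along each row, and to vanish when $i>b/2$. The vertical relations force

$$\sigma_{1j}=g_{1j}\alpha_{1j},\qquad\sigma_{ij}=\sigma_{i-1,j}+g_{ij}\alpha_{ij}\quad(i\ge2).$$

There are $2^{b/2}$ solutions, one for each message $(\alpha_{i1})_{i\le b/2}$. Each of the last $b/2$ rows of $(\sigma_{ij})$ equals the encoded message. Two solutions therefore differ in at least $\gamma_0b^2/2$ variables.

Lemma 7(b), with $k=b^2$ and $Q=4$, gives a $(2^{b/2},D)$-code on a planar graph with $L$ nodes whenever $L\ge Kb^{10}$, where $D$ is an absolute constant. For large $L$, take $b\asymp L^{1/10}$ and apply Lemma 5. For bounded $L$, the first claim of that lemma suffices. □

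**Proof of Corollary 1:** The bounded case follows from Theorems 1 and 2, since $w\log(eL/w)\le L$. By [13], the graphs excluding a fixed planar minor have bounded treewidth. A minor-closed class of unbounded treewidth therefore contains every planar graph, and Theorem 3 applies. □

**Proof of Corollary 2:** Use the construction for Theorem 2 with $w=L-1$. Its hypotheses share $(d_0,c_0)$ and satisfy $nC_{\min}\ge cL$. Since $d=L$, there are at most $(L+1)^L$ structures, so $\log S^*\le L\log(L+1)$. Hence $\log d+(\log S^*)^{1-\epsilon}=o(L)$. □

**Proof of Theorem 4:** Take two nodes joined by an edge of weight $q=\lfloor L/18\rfloor$, with masses at least $9q$ that sum to $L$. Let $x$ have weighted mean zero and $\|x\|^2=q/12$. The only other partition has one block, so $x$ is $\|x\|$-rigid. Lemma 6 gives a graph of treewidth two, with at least $q$ leaves, on which the copy $\tilde x$ is $\|x\|/2$-rigid.

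Take unit diagonals and $\omega^0_{12l}=1/3+\tilde x_l/\sqrt n$. For large $n$, we have $(d_0,c_0)=(L,q)$, and (12) gives $nC_{\min}\ge cL$.

Consider three models, each with free means and diagonals. In $\mathcal M_0$, all $\omega_{12l}$ are equal. In $\mathcal M_1$, they are constant on each of the two cells. In $\mathcal M_2$, they are equal except at $q$ fixed leaves. Every parameter with structure $\mathcal G^0$ belongs to $\mathcal M_1$, and every parameter in $\mathcal M_2$ satisfies both constraints.

We use Wilks' theorem under local alternatives [15, Theorem 16.7]. Consider nested linear submodels of a regular parametric family, and sample at $\theta_*+v/\sqrt n$, where $\theta_*$ lies in the smaller model. Twice the log likelihood ratio converges to a noncentral chi-square law. Its degrees of freedom equal the difference in dimension, and its noncentrality is at most $v^T\mathcal Iv$, where $\mathcal I$ is the Fisher information at $\theta_*$.

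Here the information for each $\omega_{12l}$ is at most $9/4$, so $v^T\mathcal Iv\le3\|x\|^2=q/4$. For $\mathcal M_1$ against $\mathcal M_0$, the limit thus has one degree of freedom and noncentrality at most $q/4$. For $\mathcal M_2$ against $\mathcal M_0$, it has $q$ degrees of freedom.

For large $q$, the first limit is below $q/2$ with probability at least $0.9$, and the second exceeds $q/2$ with probability at least $0.9$. For all large $n$, with probability at least $1/2$, some feasible parameter in $\mathcal M_2$ therefore has greater likelihood than every parameter in $\mathcal M_1$. □

## References

[1] N. Baspin and A. Krishna. Connectivity constrains quantum codes. *Quantum*, 6:711, 2022.

[2] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:181–237, 1983.

[3] S. Bravyi, D. Poulin, and B. Terhal. Tradeoffs for reliable quantum information storage in 2D systems. *Physical Review Letters*, 104:050503, 2010.

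[4] E. Dahlhaus, D.S. Johnson, C.H. Papadimitriou, P.D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23:864–894, 1994.

[5] P. Danaher, P. Wang, and D.M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society: Series B*, 76:373–397, 2014.

[6] Z. Fan and L. Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *The Annals of Statistics*, 46:3217–3245, 2018.

[7] R.G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[8] A. Gangrade, B. Nazer, and V. Saligrama. Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366, 2017.

[9] J. Honorio, T. Jaakkola, and D. Samaras. On the statistical efficiency of $\ell_{1,p}$ multi-task learning of Gaussian graphical models. arXiv:1207.4255, 2012.

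[10] L. Le Cam. Convergence of estimates under dimensionality restrictions. *The Annals of Statistics*, 1:38–53, 1973.

[11] X. Li and Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

[12] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *The Annals of Statistics*, 34:1436–1462, 2006.

[13] N. Robertson and P.D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41:92–114, 1986.

[14] X. Shen, W. Pan, and Y. Zhu. Likelihood-based selection and sharp parameter estimation. *Journal of the American Statistical Association*, 107:223–232, 2012.

[15] A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[16] S. Yang, Z. Lu, X. Shen, P. Wonka, and J. Ye. Fused multiple graphical lasso. *SIAM Journal on Optimization*, 25:916–943, 2015.

[17] Y. Yu, O.H. Madrid Padilla, and A. Rinaldo. Optimal partition recovery in general graphs. In *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*, 2022.

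[18] Y. Zhu, X. Shen, and W. Pan. Simultaneous grouping pursuit and feature selection over an undirected graph. *Journal of the American Statistical Association*, 108:713–725, 2013.

[19] Y. Zhu, X. Shen, and W. Pan. Structural pursuit over multiple undirected graphs. *Journal of the American Statistical Association*, 109:1683–1696, 2014.
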